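# Maximum bias of likelihood regression-scale estimators near the breakdown point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous estimators of regression and scale are studied at fixed designs with bounded errors, when $M$ of the $N$ responses are outliers and $M/N\to1/2$. For the equispaced straight line, with $d=N-1-2M\ge1$, the Cauchy estimator tuned for the highest breakdown point has maximum bias $(3+2\sqrt2+o(1))^{N/d}$. The smallest maximum bias among all likelihood estimators with a symmetric monotone loss and any tuning constant is $(\sqrt3+o(1))^{N/d}$, although least quantile of squares achieves $O(N/d)$. For arbitrary designs with at least two parameters, the corresponding base for the Cauchy estimator is at least $e^{4G/\pi}$, where $G$ is Catalan's constant. This bound is attained.

**Key Words.** Maximum bias, breakdown point, Cauchy maximum likelihood, simultaneous estimation of regression and scale, optimal design, Hankel operator.

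## 1. Introduction

We work in the linear model
$$y=X\beta+\epsilon,$$
with responses $y\in\mathbb R^N$, parameter $\beta\in\mathbb R^p$ and a fixed design $X=(x_1,\dots,x_N)^\top$. As in He et al. (1990) and Ellis and Morgenthaler (1992), only the responses can be outliers. Write $M$ for the number of outliers, and put
$$\mathcal N(X):=\max_{\beta\ne0}\#\{n:x_n^\top\beta=0\},\qquad d:=N-\mathcal N(X)-2M.$$
A regression equivariant estimator can stay bounded only if $d\ge1$ (Müller 1995). Mizera and Müller (1999) showed that the Cauchy estimator with known scale reaches this limit. Mizera and Müller (2002) showed the same when the scale is estimated simultaneously, with the tuning constant $K=N-\mathcal N(X)$. Their explosion breakdown point thus cannot be raised. We ask how small the bound on the estimate can be made, and whether another tuning constant, loss or design would help.

Maximum bias in regression has mostly been computed for bounded losses and contaminated regressors; see Martin et al. (1989) and Berrendero and Zamar (2001). The closest of these studies is Berrendero et al. (2007), which treats a likelihood-type criterion with a bounded loss and a constraint on the scale. Ke and Avella Medina (2026) give finite sample results for location and scale M-estimators. Lange et al. (1989) and Miao et al. (2026) embed the Cauchy loss in families from which the loss is chosen by the data. These works do not give the bias of likelihood regression-scale estimators near the fixed-design breakdown point.

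We find its exponential rate at two standard designs, for bounded errors and $M/N\to1/2$. The maximum bias is $(C+o(1))^{N/d}$, with the following bases $C$.

| Estimator | Equispaced line | Trigonometric design |
|---|---|---|
| Cauchy, $K=N-\mathcal N(X)$ | $3+2\sqrt2\approx5.83$ | $e^{4G/\pi}\approx3.21$ |
| Cauchy, best $K\in(2M,2M+2d)$ | $1+\sqrt2\approx2.41$ | $e^{2G/\pi}\approx1.79$ |
| Best symmetric monotone loss and $K$ | $\sqrt3\approx1.73$ | $2^{1/4}\approx1.19$ |

Here $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$. The lower bound in the last row comes from one contaminated sample that defeats all losses at once, so it also covers losses chosen by the data. At both designs, least quantile of squares has maximum bias at most $4N/d$.

Section 2 contains the definitions. Section 3 treats the Cauchy estimator and Section 4 general losses. Section 5 shows that no designs with $p\ge2$ give the Cauchy estimator a smaller base than the trigonometric design does. Section 6 concludes.

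## 2. Likelihood regression-scale estimators

A *loss* is an even function $\rho:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$ and has $\rho(0)=0$. For data $\bar y$, residuals $r_n=\bar y_n-x_n^\top\beta$ and a tuning constant $K>0$, let
$$D(\beta,\sigma):=\sum_{n=1}^N\rho(r_n/\sigma)+K\log\sigma,\qquad F(\beta):=\inf_{\sigma>0}D(\beta,\sigma)\in[-\infty,\infty).$$

**Definition 1.** A *likelihood estimate* is any minimizer of $F$. It is a *Cauchy estimate* if the loss is $\varphi(t):=\log(1+t^2)$.

The choice $K=N$ covers maximum likelihood for every bounded, positive, symmetric unimodal density. The function $F$ is lower semicontinuous. Indeed, for $0<c<1$ and $\beta$ near $\beta_0$, we have $|r_n(\beta)|\ge c|r_n(\beta_0)|$ for all $n$, so $F(\beta)\ge F(\beta_0)+K\log c$.

For the Cauchy loss, the infimum over $\sigma$ is attained whenever more than $K/2$ residuals are nonzero. With $\chi(t):=t^2/(1+t^2)$, this gives the following alternative.

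**(C)** A Cauchy estimate $\beta$ either has at most $K/2$ nonzero residuals, or belongs to a global minimizer $(\beta,\sigma)$ of $D$, at which $\sum_n\chi(r_n/\sigma)=K/2$.

Sections 3 and 5 use only (C), so they apply equally under the convention for exact fits in Mizera and Müller (2002).

Throughout, $M\ge1$ and $d\ge1$. Let $z_1(\beta)\ge\dots\ge z_N(\beta)$ be the ordered values $|x_n^\top\beta|$, and set
$$\|\beta\|:=z_1(\beta),\qquad \kappa_j:=\max_{\beta\ne0}\frac{z_1(\beta)}{z_j(\beta)}<\infty\quad(j\le2M+d).$$
By equivariance we take the true parameter to be $0$ and the bound on the errors to be $1$. Thus the uncontaminated vector $y$ always satisfies $|y_n|\le1$. Let $B(y,M)$ be the set of vectors differing from $y$ in at most $M$ coordinates.

**Definition 2** (Maximum bias)**.** Let $b(y)$ be the supremum of $\|\widehat\beta\|$ over all $\bar y\in B(y,M)$ and all estimates $\widehat\beta$ at $\bar y$. It is infinite if some such $\bar y$ has no estimate. Put $b^*:=\sup_yb(y)$, and let $b^{\rm opt}$ be the infimum of $b^*$ over all losses and tuning constants.

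As a benchmark, consider least quantile of squares (Rousseeuw 1984), which minimizes the $(M+1)$th largest absolute residual. This criterion is at most $1$ at $\beta=0$. Hence at least $N-2M$ unaltered observations have $|x_n^\top\widehat\beta|\le2$, and
$$b^*\le2\kappa_{2M+1}.\tag{2.1}$$

Our limits are taken along sequences of designs satisfying

**(A)** $N\to\infty$, $M/N\to1/2$ and $d\ge1$.

Then $d$, $\mathcal N(X)$ and $p\le\mathcal N(X)+1$ are all $o(N)$.

The lower bounds require errors that cannot be fitted too well. Let $\tau_j(y)$ be the infimum over $\beta$ of the $j$th largest of the values $|y_n-x_n^\top\beta|$.

**Lemma 1.** *Assume (A), and let the $y_n$ be independent with a fixed continuous distribution on $[-1,1]$. There is $\tau>0$ such that, with probability tending to one, $\tau_{N-M}(y)\ge\tau$, even after any one coordinate of $y$ is replaced by $0$.*

*Proof.* Choose $\tau$ so that intervals of length $3\tau$ have probability at most $1/4$. Cover $[-1-\tau,1+\tau]$ by finitely many disjoint intervals of length $\tau$. The *pattern* of $\beta$ records, for each $n$, which of these intervals, if any, contains $x_n^\top\beta$. Half-spaces cut out at most $\sum_{i\le p+1}\binom Ni$ subsets of $N$ points (Sauer 1972), so there are $e^{o(N)}$ patterns.

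An absolute residual below $\tau$ forces $y_n$ into an interval of length $3\tau$ determined by the pattern. By Hoeffding's inequality, for a given pattern this happens for more than $N/3$ indices with probability at most $e^{-N/72}$. So, with probability tending to one, every $\beta$ leaves at least $2N/3\ge N-M+1$ absolute residuals of size at least $\tau$. □

Our two standard designs have $p=2$ and $\mathcal N(X)=1$.

The *equispaced line* has $x_n=(1,2n/N-1)^\top$. Unless they are constant, the values $|x_n^\top\beta|$ are proportional to $|n-c|$ for some $c$. The latter satisfy $z_j\ge(N-j)/2$ and $z_1\le z_j+j-1$. Hence
$$\kappa_j\le\frac{N+j}{N-j}.\tag{2.2}$$

The *trigonometric design* has $x_n=(\cos(\pi n/N),\sin(\pi n/N))^\top$. For a Euclidean unit vector $u$,
$$\cos\frac{\pi j}{2N}\le z_j(u)\le\cos\frac{\pi(j-1)}{2N}.\tag{2.3}$$

In both cases
$$\kappa_j\le\frac{2N}{N-j},\tag{2.4}$$
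so the bound (2.1) is at most $4N/d$.

## 3. Maximum bias of Cauchy estimators

Write $K=2M+2a$, and call $K$ *admissible* if $0<a<d$. This is the range in which Theorem 4 of Mizera and Müller (2002) excludes explosion. Their choice $K=N-\mathcal N(X)$ corresponds to $a=d/2$. The bias is governed by
$$\Gamma:=\max_\beta\Big\{\sum_{n\le M}\varphi(z_n(\beta))-\sum_{n>M}\varphi(z_n(\beta))\Big\}\ge0.$$
Since $\varphi(s)-\varphi(t)\le2\log(s/t)$ for $s\ge t>0$, the expression in braces is, for $\beta\neq0$, at most
$$2\sum_{n\le M}\log\frac{z_n(\beta)}{z_{n+M}(\beta)}-\varphi(z_{2M+1}(\beta)).\tag{3.1}$$
This tends to $-\infty$ as $\|\beta\|\to\infty$, so the maximum exists.

**Proposition 2** (Upper bound)**.** *If $K$ is admissible and $h$ is an integer with $a<h\le d$, the Cauchy estimator satisfies*
$$b^*\le\kappa_{2M+h}\Big(1+\sqrt{\frac N{h-a}}\;\frac Na\,e^{1+\Gamma/(2a)}\Big).$$

*Proof.* Let $\beta$ be an estimate, and let $S$ be a set of $M$ indices containing the altered ones. At least $M+h>K/2$ indices outside $S$ have $|r_n|\ge z_{2M+h}(\beta)-1$. In the first case of (C), it follows that $z_{2M+h}(\beta)\le1$. In the second, the scale equation gives
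$$z_{2M+h}(\beta)\le1+\sigma\sqrt{(M+a)/(h-a)}.$$
It remains to show that $\sigma\le s^2e^{1+\Gamma/(2a)}$, where $s:=\sqrt{N/a}>1$. We may assume $\sigma\ge s^2$.

Put $v_n=x_n^\top\beta/\sigma$. For $n\notin S$, the bounds $|\varphi'|\le1$ and $\varphi(t)\le t^2$ give
$$\varphi(y_n/s)-\varphi(r_n/\sigma)\le-\varphi(v_n)+2/s^2.$$
For $n\in S$, the Cauchy–Schwarz inequality gives $\bar y_n^2\le\sigma^2(1+v_n^2)(1+r_n^2/\sigma^2)$. Therefore
$$\varphi(\bar y_n/s)-\varphi(r_n/\sigma)\le\varphi(v_n)+\log(1+\sigma^2/s^2)\le\varphi(v_n)+2\log(\sigma/s)+1/s^2.$$
Summing over $n$, we obtain
$$0\le D(0,s)-D(\beta,\sigma)\le\Gamma+2a-2a\log(\sigma/s),$$
which gives the required bound. □

**Proposition 3** (Lower bound)**.** *Let $K$ be admissible, $\tau=\tau_{M+d}(y)$, and $R:=(a\tau/N)\,e^{\Gamma/(2a)-1}$. If $R\ge1$, the Cauchy estimator satisfies $b(y)\ge R$.*

*Proof.* Let $u$ attain $\Gamma$. Since $\tau\le1\le R$, we have $\Gamma>0$ and $u\ne0$. Put $v_n=x_n^\top u$ and $T=RN/a$. Let $S$ index the $M$ largest values $|v_n|$, and set
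$$\bar y_n=T(v_n+1/v_n)\qquad(n\in S).$$
Since $N/T\le a$,
$$D(Tu,T)\le\sum_{n\in S}\varphi(1/v_n)+\sum_{n\notin S}\varphi(v_n)+a+K\log T.$$

Now let $\|\beta\|\le R$ and $\sigma>0$. For $n\in S$ we have $|\bar y_n|\ge2T$, so $|r_n|\ge(1-a/(2N))|\bar y_n|$. Thus
$$\varphi(r_n/\sigma)\ge2\log(|r_n|/\sigma)\ge\varphi(v_n)+\varphi(1/v_n)+2\log(T/\sigma)-2a/N.$$
At least $d>a$ indices outside $S$ have $|r_n|\ge\tau$. Together they contribute more than $2a\log(\tau/\sigma)$. The terms in $\log\sigma$ cancel, and
$$D(\beta,\sigma)-D(Tu,T)>\Gamma-2a\log(T/\tau)-2a=0.$$
Moreover, $\beta$ has at least $M+d>K/2$ nonzero residuals. By (C), it is not an estimate. □

To evaluate $\Gamma$, we complement (3.1) with the inequality
$$\Gamma\ge2\chi(e^L)\sum_{n=1}^N\min\{|w_n|,L\}-(N-2M)\varphi(e^{2L}),\qquad w_n:=\log\frac{z_n(u)}{z_M(u)},\tag{3.2}$$
valid for all $u\ne0$ and $L>0$. To prove it, take $\beta=e^{2L}u/z_M(u)$ and put $f(w)=\varphi(e^{w+2L})$. The expression defining $\Gamma$ equals $\sum_n|f(w_n)-f(0)|-(N-2M)f(0)$. The function $f$ is increasing, with $f'\ge2\chi(e^L)$ on $[-L,\infty)$, and (3.2) follows.

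For a random vector $x$ with law $\xi$, define
$$\Lambda(\xi):=\sup_{u\ne0}\ \inf_{c\in\mathbb R}E\big|\log|x^\top u|-c\big|.$$
When the infimum is finite, it is attained at a median.

**Theorem 4** (Cauchy estimator)**.** *Assume (A). Put $C=1+\sqrt2$ for the equispaced line and $C=e^{2G/\pi}$ for the trigonometric design. Then the Cauchy estimator satisfies*
$$(b^*)^{d/N}\to C^2\quad\text{for }K=N-1,\qquad \inf_{K\ \rm admissible}(b^*)^{d/N}\to C.$$

*Proof.* Let $\xi$ be the limiting law of the design points, and let $Q_u(t)$ be the upper $t$-quantile of $|x^\top u|$. It is continuous and positive on $(0,1)$. If $u_N\to u\ne0$, then $z_{\lceil tN\rceil}(u_N)\to Q_u(t)$.

Letting $N\to\infty$ and then $L\to\infty$ in (3.2) gives $\liminf\Gamma/N\ge2\Lambda(\xi)$. Conversely, (2.4) bounds the $n$th logarithm in (3.1) by $\log(2N/(M+1-n))$, which gives uniform integrability. Along any convergent sequence of unit vectors $u_N$, therefore,
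$$\frac1N\sum_{n\le M}\log\frac{z_n(u_N)}{z_{n+M}(u_N)}\to\int_0^{1/2}\log\frac{Q_u(t)}{Q_u(t+1/2)}\,dt\le\Lambda(\xi).$$
Hence $\Gamma/N\to2\Lambda(\xi)$.

For the trigonometric design, $\Lambda(\xi)=\frac2\pi\int_0^{\pi/4}\log\cot t\,dt=2G/\pi$.

For the line, let $t$ be uniform on $[-1,1]$, and let $\ell(c)$ be the mean absolute deviation of $\log|t-c|$ about its median. By symmetry, take $c\ge0$. The median of $|t-c|$ is $\max\{c,1/2\}$. For $c\le1/2$, we get $2\ell'(c)=\log\frac{1+c}{1-c}\ge0$. For $c\ge1/2$,
$$2\ell(c)=\int_0^1\log\frac{c+t}{|c-t|}\,dt,\qquad2\ell'(c)=\log\frac{|1-c^2|}{c^2}\quad(c\neq1).$$
The maximum is at $c=1/\sqrt2$, and equals $\Lambda(\xi)=\log(1+\sqrt2)$.

In both cases, Lemma 1 and Proposition 3 now give $(2a/N)\log b^*\ge2\log C-o(1)$, uniformly in $0<a<d$. This proves both lower bounds.

For the upper bounds, fix $0<\delta\le1/4$, and apply Proposition 2 with $a=(1-2\delta)d$ and $h=\lceil(1-\delta)d\rceil$. Then $h-a\ge\delta d$ and $\kappa_{2M+h}\le2N/(\delta d)$, so
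$$\log b^*\le\Gamma/(2a)+O(\log(N/d)).$$
Take $\delta=1/4$ for the first assertion, and let $\delta\to0$ for the second. □

## 4. The best loss

In the next proof the outliers are placed on a false hyperplane, and ordered absolute residuals are compared. Both devices are familiar from minimax bias theory (Martin et al. 1989, Yohai and Zamar 1993). The additional step is to evaluate the false fit at two scales and to average the results so that the loss cancels.

**Proposition 5** (One sample for all losses)**.** *Let $u\ne0$ and $q>1$ satisfy $z_n(u)\ge q\,z_{n+M}(u)$ for $n=1,\dots,M$. Put*
$$h:=N-2M-\#\{n:x_n^\top u=y_n=0\}\ge d,\qquad R:=\frac{h\,\tau_{M+h}(y)}{6N}\,q^{M/h},$$
*and suppose that $R\ge q$. Then there are $\bar y\in B(y,M)$, $c>0$ and $\beta^*$ with $\|\beta^*\|\ge R$ such that, for every loss and every $K>0$,*
$$F(\beta^*)\le F(\beta)-cK\qquad\text{whenever }\|\beta\|\le R.$$
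*In particular, $b(y)\ge R$ for every likelihood estimator.*

*Proof.* Write $z_n=z_n(u)$ and normalize $z_M=1$. Renumber the observations so that $|x_n^\top u|=z_n$, with those having $x_n^\top u=y_n=0$ last. Put
$$\tau=\tau_{M+h}(y),\qquad T=\tau q^{M/h}/6,\qquad\eta=h/(2M+h).$$
Then $\eta T\ge R\ge q$. Take $\beta^*=Tu$, and replace $y_n$ by $x_n^\top\beta^*$ for $n\le M$. The residuals $r_j^*$ of $\beta^*$ vanish unless $M<j\le2M+h$.

Let $\|\beta\|\le R$ and $\sigma>0$. Set $P=\sum_{n\le M}\rho(r_n/\sigma)$ and $Q=\rho(\tau/\sigma)$. At least $h$ unaltered observations have $|r_n|\ge\tau$, so
$$D(\beta,\sigma)\ge P+hQ+K\log\sigma.\tag{4.1}$$

For $n\le M$ and $j\ge n+M$,
$$|r_n|\ge Tz_n-R\ge(1-\eta)Tz_n,\qquad|r_j^*|\le Tz_n/q+1\le(1+\eta)Tz_n/q.$$
Thus $A|r_j^*|\le|r_n|$, where $A:=q(1-\eta)/(1+\eta)=qM/(M+h)$. At the scale $\sigma/A$, the indices $M<j\le2M$ together contribute at most $P$, and each of the next $h$ contributes at most $P/M$. Hence
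$$D(\beta^*,\sigma/A)\le(1+h/M)P+K\log\sigma-K\log A.\tag{4.2}$$

Also $|r_j^*|\le2T$ for all $j$. With $A':=\tau/(2T)=3q^{-M/h}$, this gives
$$D(\beta^*,\sigma/A')\le(M+h)Q+K\log\sigma-K\log A'.\tag{4.3}$$

Average (4.2) and (4.3) with weights $M/(M+h)$ and $h/(M+h)$. Since $A^{M/h}A'\ge3/e$, comparison with (4.1) yields
$$F(\beta^*)\le D(\beta,\sigma)-\frac{Kh}{M+h}\log\frac3e.$$
Now take the infimum over $\sigma$. A minimizer of $F$ can lie in the ball $\|\beta\|\le R$ only if $F(\beta^*)=-\infty$, and in that case $\beta^*$ is itself an estimate. □

The sample $\bar y$ does not depend on $\rho$ or $K$. The bound therefore holds for any rule that selects them from the data. The converse uses a loss with geometrically spaced steps.

**Proposition 6** (A step loss)**.** *Let $h$ be an integer with $1\le h\le d$, and let $k=M+h$. Suppose that $q\ge1$ and $\lambda\ge3N/h$ satisfy*
$$\kappa_{M+1+i}\le q\lambda^{i/k}\qquad(0\le i<k).$$
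*Then the likelihood estimator with*
$$\rho(t)=\#\big\{j\in\{-2,0,1,2,\dots\}:|t|>\lambda^j\big\},\qquad K=k/\log\lambda$$
*satisfies $b^*\le e\lambda^2q^{k/h}$.*

*Proof.* Let $Z:=\|\beta\|>e\lambda^2q^{k/h}$. By lower semicontinuity, it suffices to show that $F(\beta)>F(0)$. Fix $\sigma>0$ and a set $S$ of $M$ indices containing the altered ones. Put
$$\eta=\frac h{2k+h}\ge\frac1\lambda,\quad W=\frac{(1-\eta)Z}q,\quad\omega=\max\Big\{1,\frac\sigma{\lambda W}\Big\},\quad P=\sum_{n\in S}\rho(r_n/\sigma).$$

We first show that
$$D(\beta,\sigma)\ge P+k+k\log_\lambda(\omega W).\tag{4.4}$$
If $\sigma>\lambda W$, this follows from $K\log\sigma=k\log_\lambda\sigma$. Suppose that $\sigma\le\lambda W$. For $0\le i<k$, the $(i+1)$th largest value $|x_n^\top\beta|$ outside $S$ is at least $Z\lambda^{-i/k}/q>1/\eta$. The corresponding absolute residual is thus at least $W\lambda^{-i/k}>\sigma\lambda^{-2}$. With $w=\log_\lambda(W/\sigma)$, these residuals contribute at least
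$$k+\sum_{i=0}^{k-1}\lceil w-i/k\rceil=k+\lceil kw\rceil\ge k+kw,$$
by Hermite's identity. This proves (4.4). In particular, $F(\beta)$ is finite.

Next, put $V=(1+\eta)\omega Z$. Write $V=s\lambda^J$ with an integer $J\ge0$ and $\lambda^2\le s<\lambda^3$. The observations outside $S$ contribute nothing to $D(0,s)$. Let $n\in S$ and $j=\rho(r_n/\sigma)$. Since $\sigma\le\lambda\omega Z$, we have $|r_n|\le\omega Z/\lambda$ if $j=0$, and $|r_n|\le\omega Z\lambda^j$ if $j\ge1$. In both cases
$$|\bar y_n|\le Z+|r_n|\le V\lambda^j,$$
so $\rho(\bar y_n/s)\le1+J+j$. Consequently
$$D(0,s)\le P+M(J+1)+k\log_\lambda V-kJ.$$
Subtract this from (4.4). Since $V/(\omega W)=q(1+h/k)$ and $J+1>\log_\lambda(Z/\lambda^2)$,
$$D(\beta,\sigma)-D(0,s)\ge h(J+1)-k\log_\lambda\big(q(1+h/k)\big)\ge h\log_\lambda\frac Z{e\lambda^2q^{k/h}}.$$
The right side is positive and does not depend on $\sigma$. □

This is a maximum likelihood estimator in the usual sense: the function $e^{-N\rho(t)/K}$ is at most $\min\{1,|t|^{-N/k}\}$, hence integrable.

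**Theorem 7** (Best loss)**.** *Assume (A).*

*(i) We have $(b^{\rm opt})^{d/N}\to\sqrt3$ for the equispaced line, and $(b^{\rm opt})^{d/N}\to2^{1/4}$ for the trigonometric design.*

*(ii) If $p$ is fixed and the empirical laws of the design points converge weakly to a law without atoms, then $\liminf(b^{\rm opt})^{(N-2M)/N}>1$.*

*Proof.* **(i)** Put $q_0=3$ for the line and $q_0=\sqrt2$ for the trigonometric design.

For the line, take $u=(-c,1)^\top$, where $c$ is the design abscissa nearest to $1/2$. Uniformly in $n\le M$,
$$z_n(u)=3/2-2n/N+o(1),\qquad z_{n+M}(u)=1/2-n/N+o(1).$$
For the trigonometric design, take $u$ orthogonal to a design point. By (2.3) and the addition formula for the cosine,
$$z_{n+M}(u)\le z_n(u)\cos\frac{\pi(M-1)}{2N}.$$
In both cases Proposition 5 applies with $q=q_0-o(1)$. Take $y$ from Lemma 1, and set it to zero at the design point orthogonal to $u$. Then $h=d$, and $\liminf(b^{\rm opt})^{d/N}\ge\sqrt{q_0}$.

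Conversely, fix $0<\delta<1/4$. The hypotheses of Proposition 6 hold with
$$h=\lceil(1-\delta)d\rceil,\qquad q=\kappa_{M+\lceil\delta N\rceil},\qquad\lambda=\max\{3N/h,\ \kappa_{2M+h}^{1/\delta}\}.$$
Indeed, $\kappa_{M+1+i}\le q$ for $i<\lceil\delta N\rceil$, and $\lambda^{i/k}\ge\kappa_{2M+h}$ for the remaining $i$. By (2.4), $\log\lambda=O(\log(N/d))$. Hence
$$\limsup(b^{\rm opt})^{d/N}\le(\limsup q)^{1/(2-2\delta)}.$$
By (2.2) and (2.3), $\limsup q\le q_0+O(\delta)$. Let $\delta\to0$.

**(ii)** Let $x,x'$ be independent with the limiting law. Almost surely $x\ne\pm x'$. By Fubini's theorem, there is $u$ with $|x^\top u|\ne|x'^\top u|$ almost surely. Then $\log|x^\top u|$ has a continuous distribution function, so for some $q>1$ every interval $[t,qt]$ has probability below $1/4$ under the law of $|x^\top u|$. The empirical distribution functions converge uniformly. For large $N$, therefore, no such interval contains $M+1$ of the values $z_n(u)$, and so $z_n(u)\ge qz_{n+M}(u)$ for $n\le M$. Apply Proposition 5 with $y$ from Lemma 1. □

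## 5. The best design

We return to the Cauchy estimator and minimize $\Lambda$. The proof uses two classical tools: the Fourier formula for the degree of a circle map (see Brezis and Nirenberg 1995) and the product rule for Hankel operators (see Peller 2003). We derive both in the form needed.

**Proposition 8** (Logarithmic spread)**.** *Every probability law $\xi$ on $\mathbb R^2$ satisfies $\Lambda(\xi)\ge2G/\pi$.*

*Proof.* Assume that $\Lambda(\xi)<\infty$. Then $\xi$ gives no mass to lines through the origin. By compactness, the medians of $|x^\top u|$ over Euclidean unit vectors $u$ stay in a compact subset of $(0,\infty)$. Hence $E|\log|x^\top u||$ is bounded over these $u$, and $\log|x|$ is integrable.

Write $x=\pm|x|(\cos\frac\theta2,\sin\frac\theta2)^\top$ with $0\le\theta<2\pi$. Let $\theta'$ be an independent copy of $\theta$, and put $u'=2(-\sin\frac{\theta'}2,\cos\frac{\theta'}2)^\top$. Then
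$$\log|x^\top u'|=\log|x|-\ell,\qquad\ell:=-\log|e^{i\theta}-e^{i\theta'}|,$$
so $\ell$ is integrable.

The function $U(t)=2\pi\Pr(\theta\le t)$ is continuous, and $U(\theta)$ is uniform on $[0,2\pi]$. Put $\Delta=U(\theta)-U(\theta')$. The variable $\operatorname{sign}\cos\Delta$ has conditional mean zero given $x$, and also given $\theta'$. Therefore
$$\Lambda(\xi)\ge-E[\log|x^\top u'|\operatorname{sign}\cos\Delta]=E[\ell\operatorname{sign}\cos\Delta]=\frac4\pi\sum_{m=1,3,\dots}\frac{(-1)^{(m-1)/2}}mJ_m,\tag{5.1}$$
where $J_m:=E[\ell\cos m\Delta]$. The last step holds because the Fourier series of $\operatorname{sign}\cos$ has uniformly bounded partial sums.

Fix $m\geq1$ and let $g=e^{imU}$, a continuous function of bounded variation on the circle. Since $dg=img\,dU$, integration by parts gives
$$E[g(\theta)e^{-ik\theta}]=k\,\widehat g(k)/m,\tag{5.2}$$
where $\widehat g(k)$ are the Fourier coefficients of $g$. Insert the expansion
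$$-\log|1-re^{it}|=\sum_{k\ne0}\frac{r^{|k|}e^{ikt}}{2|k|}$$
at $t=\theta-\theta'$, and let $r\uparrow1$. The inequalities $\sqrt r\,|1-e^{it}|\le|1-re^{it}|\le2$ justify the limit, and we obtain
$$J_m=\frac1{2m^2}\sum_k|k|\,|\widehat g(k)|^2<\infty.$$
The Poisson means $g_r$ converge uniformly to $g$. By (5.2),
$$\sum_kk\,|\widehat g(k)|^2=\lim_{r\uparrow1}m\,E\big[g(\theta)\overline{g_r(\theta)}\big]=m.$$
Thus $J_m=1/(2m)+H_m^2/m^2$, where $H_m:=\big(\sum_{k\ge1}k|\widehat g(-k)|^2\big)^{1/2}$. Now (5.1) becomes
$$\Lambda(\xi)\ge\frac{2G}\pi+\frac4\pi\sum_{m=1,5,9,\dots}\Big(\frac{H_m^2}{m^3}-\frac{H_{m+2}^2}{(m+2)^3}\Big).\tag{5.3}$$

It remains to show that the last sum is nonnegative. On $L^2$ of the circle, let $f$ be multiplication by $e^{iU}$, and let $\Pi$ project onto the nonnegative frequencies. Then $H_m$ is the Hilbert–Schmidt norm of $(I-\Pi)f^m\Pi$. Since $f$ is unitary, the identity
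$$(I-\Pi)f^{m+1}\Pi=\big[(I-\Pi)f^m\Pi\big]f\Pi+(I-\Pi)f^m\big[(I-\Pi)f\Pi\big]$$
gives $H_{m+1}\le H_m+H_1$. In particular $H_3\le3H_1$, so the first term of the sum in (5.3) is at least $\frac23H_1^2$. For the other terms, the Cauchy–Schwarz inequality gives
$$\frac{H_{m+2}^2}{(m+2)^3}\le\frac{(H_m+2H_1)^2}{(m+2)^3}\le\frac{H_m^2}{m^3}+\frac{4H_1^2}{(m+2)^3-m^3}\le\frac{H_m^2}{m^3}+\frac{2H_1^2}{3(m+1)^2}.$$
Since $\sum_{m\ge5}(m+1)^{-2}<1$, the sum is nonnegative. □

**Theorem 9** (Best design)**.** *For every sequence of designs with $p\ge2$ satisfying (A), and all admissible tuning constants, the Cauchy estimator satisfies*
$$\liminf\,(b^*)^{(K-2M)/N}\ge e^{4G/\pi}.$$
*The dimension $p$ may vary with $N$. Equality holds for the trigonometric design with $K=N-1$.*

*Proof.* The case of equality is in Theorem 4. For the inequality, by Lemma 1 and Proposition 3, it suffices to show that $\liminf\Gamma/N\ge4G/\pi$. Suppose that $\limsup\Gamma/N\le2\gamma<\infty$ along a subsequence. We construct a planar law $\xi$ with $\Lambda(\xi)\le\gamma$; Proposition 8 then finishes the proof.

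Restricting $\beta$ to a plane increases neither $\Gamma$ nor $\mathcal N(X)$, so we may assume $p=2$. Each line through the origin contains $o(N)$ design points. Hence three such lines divide the points into three double sectors with $N/3+o(N)$ points each. Invertible linear maps preserve $\Gamma$. We may therefore take these to be three fixed lines, and take the median of the lengths $|x_n|$ to be $1$.

Let $\theta_n$ be the angular coordinates used in Proposition 8. Pass to a subsequence along which the empirical law of $(\theta_n,\log|x_n|)$ converges on the product of the circle and $[-\infty,\infty]$. Denote the limiting pair by $(\theta,W)$. By the choice of the three lines, no atom of $\theta$ has mass above $2/3$.

For a fixed $u\ne0$, put $c_N=\log z_M(u)$. By (3.2), for every $L>0$,
$$\limsup\frac1N\sum_n\min\big\{\big|\log|x_n^\top u|-c_N\big|,L\big\}\le\gamma/\chi(e^L).\tag{5.4}$$
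In particular, the empirical laws of $\log|x_n^\top u|-c_N$ are asymptotically tight.

First take $u$ orthogonal to a direction that is not an atom of $\theta$. Then the laws of $\log|x_n|-c_N$ are asymptotically tight as well. Since the median length is $1$, the sequence $c_N$ is bounded and $W$ is almost surely finite. Thus $(\theta,W)$ defines a law $\xi$ on $\mathbb R^2$, up to an irrelevant sign.

Now let $u\ne0$ be arbitrary. Under $\xi$, we have $0<|x^\top u|<\infty$ with probability at least $1/3$. So tightness again forces $c_N$ to be bounded. For a limit point $c$ of this sequence, (5.4) with $L\to\infty$ gives $E|\log|x^\top u|-c|\le\gamma$. Hence $\Lambda(\xi)\le\gamma$. □

The assumption $p\ge2$ is needed. In the location model $\Gamma=0$ and every $\kappa_j=1$, so for $K=N$ Proposition 2 gives a bound polynomial in $N/d$.

## 6. Conclusion

With two or more parameters, the Cauchy regression-scale estimator withstands nearly one half of outlying responses only with an exponentially large bias, whatever the design. For designs converging to a law without atoms, no symmetric monotone loss avoids exponential growth in $N/(N-2M)$. At the equispaced line, the best loss lowers the base from $3+2\sqrt2$ to exactly $\sqrt3$, while the bias of least quantile of squares is at most linear in $N/d$.

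The step losses that approach this base depend on $N$ and $M$; their role is to show that the lower bound is sharp. Propositions 5 and 6 need not match at other designs. We have also not determined the best design when the loss is optimized along with it.
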